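# One Projection Explains Why Good Step Sizes Use the Inverse Hessian on Gaussian or Concentrated Data

Claude

*Autonomous unpublished manuscript*

## 1 The idea

A step of stochastic gradient descent picks a point on a random line. The best point is awkward to average over, because its formula has a random denominator that changes with the horizon. The point closest to the solution, in whitened coordinates, is much easier to handle.

That easy point bounds the cost of the best one from both sides. It is available, which gives an upper bound. It is perpendicular to the line, which gives a lower bound by Cauchy–Schwarz. Dividing one bound by the other controls the condition number of the optimal cost.

For noiseless least squares with Gaussian data, this shows that the rescaled optimal cost tends to the quadratic form of the inverse Hessian, in every dimension $d\ge2$. For sub-gaussian data whose quadratic forms concentrate, the same holds up to an explicit error. Without a concentration assumption, the statement is false.

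## 2 Introduction

On which function should SGD run its line search if only the last iterate matters? The note *Good Step Size Policies Adjust Often, Look Ahead, and Don't Try to Minimize the Objective Function* [1] asks this for the random quadratics

$$f_a(x)=\tfrac12\left[a^\top(x-x^*)\right]^2,\qquad \mathbb E\,aa^\top=A\succ0 .$$

Its main result, Claim 1, says that for sub-gaussian $a$ the optimal cost is quadratic, with a Hessian nearly proportional to $A^{-1}$ when the dimension $d$ and the horizon $T$ are large.

The proof in [1] replaces a random denominator by its mean, diagonalizes the resulting recurrence, shows that it preserves the order of the eigenvalues, and contracts their extreme ratio. The replacement is not justified there, and the authors flag the approximation as unfinished. The gap is real even for Gaussians. If one eigenvalue of $A$ dominates, the first denominator $a^\top Aa$ is essentially a single squared Gaussian, however large $d$ is.

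The proof below replaces all four steps with one short lemma about the exact recurrence. It also settles what "nearly" means:

- For centered Gaussian $a$ and any $d\ge2$, the relative error tends to zero geometrically in $T$.
- For other $a$ whose whitened quadratic forms concentrate well enough, there is one more error term. It is $O(d^{-1/2})$ when $A^{-1/2}a$ has independent, centered, uniformly sub-gaussian coordinates.
- Concentration, which [1] invokes in its proof but omits from its statement, cannot be dropped. A mixture of two Gaussians is a counterexample in every even dimension.

These statements hold at every starting point if $a$ has a density, and at almost every starting point in general.

Several ingredients are borrowed. The dynamic program, the reason its solution is quadratic, and the condition number as a Lyapunov function come from [1]. The projection is a Kaczmarz step, and expanding its second moment is standard [2, 3]. The lower bound is the familiar dual description of a Schur complement, and the last step of the lemma comes from the usual proof of Kantorovich's inequality.

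I know of no other proof of the claim. Among related works, Arya, Chiu and Ranade [4] use a recurrence of the same form, with uniformly random directions, to study stabilizability. Dereziński, Liang, Liao and Mahoney [5] justify deterministic surrogates for expected projections when the stable rank is large. Collins-Woodfin et al. [6] show that an idealized greedy line search can be arbitrarily slower than a fixed step size.

## 3 The Optimal Cost For Random Quadratics

As in [1], each step sees a fresh sample $a$ and may then use any real step size. The best expected final objective from $x$ at time $t$ satisfies

$$\mathcal L_T(x)=\mathbb E_af_a(x),\qquad \mathcal L_t(x)=\mathbb E_a\min_\gamma\mathcal L_{t+1}\big(x-\gamma\nabla f_a(x)\big).\tag{1}$$

Let $d\ge2$. In this section, assume $\Pr[a^\top v=0]=0$ for every $v\ne0$. The proof in [1] needs this too, since it divides by $a^\top v$. Section 4 treats the remaining distributions.

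Write $\|v\|_X^2=v^\top Xv$. Let $\|X\|$ be the operator norm, $\kappa(X)$ the condition number, and $\overline X=\operatorname{tr}X/d$ the average eigenvalue. Put $z=A^{-1/2}a$ and $q_X=z^\top Xz/d$, so that $\mathbb E\,q_X=\overline X$. Two numbers describe the distribution:

$$K=\sup_{\|y\|=1}\sqrt{\mathbb E(y^\top z)^4},\qquad \delta=\sup_{0\preceq X\preceq I}\sqrt{\operatorname{Var}q_X}\;+\;d\,\Pr\!\left[q_I<\tfrac12\right].$$

The first is at least 1, and is bounded in terms of the sub-gaussian constant of $z$. The second measures concentration.

**Claim 1.** *The function $\mathcal L_1$ is a quadratic form in $x-x^*$. In each of the following cases, there are scalars $c_T>0$ such that for all $T\ge1$ and all $x$,*

$$c_T\|x-x^*\|_{A^{-1}}^2\;\le\;\mathcal L_1(x)\;\le\;(1+e_T)\,c_T\|x-x^*\|_{A^{-1}}^2 .$$

*(a) If $a$ is a centered Gaussian, this holds with*

$$e_T=\left(\kappa(A)^2-1\right)\left(1-\tfrac1{d+2}\right)^{T-1}.$$

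*(b) If $d\ge4$ and $K\delta\le1/160$, it holds with*

$$e_T=\left(\kappa(A)^2-1\right)\left(1-\tfrac1{2d}\right)^{T-1}+88K\delta .$$

So it is enough for $T$ to be large compared with $d\log(2\kappa(A))$. There is no upper limit on $T$ and no restriction on the spectrum of $A$.

Both cases follow from one lemma.

**Lemma 1.** *Let $z$ be any random vector. For a unit vector $y$, let $p$ be the orthogonal projection of $y$ onto $z^\perp$. Suppose $m,\alpha,\beta>0$ satisfy*

$$\mathbb E\|p\|^2\ge m,\qquad \mathbb E\|p\|_X^2\le\alpha\|X\|+\beta\overline X\tag{2}$$

*for all unit $y$ and all $X\succeq0$. Let $W\succ0$, and let the symmetric matrix $W'$ satisfy $\|y\|_{W'}^2=\mathbb E\min_s\|y-sz\|_W^2$ for all $y$. Then $W'\succ0$ and*

$$m^2\kappa(W')\le(\alpha+\beta)^2\kappa(W)-\alpha\beta\,\big(\kappa(W)-1\big).$$

When $\alpha+\beta=m$, the lemma shrinks $\kappa-1$ by the factor $1-\alpha\beta/m^2$. Condition (2) does not involve $W$, so it is checked once and serves for every iteration.

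*Proof of Claim 1.* Use the coordinates $y=A^{-1/2}(x-x^*)$, in which $\|y\|^2=\|x-x^*\|_{A^{-1}}^2$. A step sends $y$ to $y-sz$, where $s=\gamma\,a^\top(x-x^*)$. For $x\neq x^*$, almost surely every real $s$ is available. For $W\succeq0$,

$$\min_s\|y-sz\|_W^2=\|y\|_W^2-\frac{(z^\top Wy)^2}{z^\top Wz}\qquad(\text{with }0/0=0)$$

is a quadratic form in $y$, lying between $0$ and $\|y\|_W^2$. By induction, $\mathcal L_t(x)=\frac12\|y\|_{W_t}^2$, where

$$W_T=A^2,\qquad \|y\|_{W_t}^2=\mathbb E\min_s\|y-sz\|_{W_{t+1}}^2.\tag{3}$$

This proves that $\mathcal L_1$ is quadratic. Taking $c_T=\lambda_{\min}(W_1)/2$, it remains to show that $W_1\succ0$ and $\kappa(W_1)-1\le e_T$.

To check (2), let $y$ be a unit vector and $u=z/\|z\|$. Then $p=y-(u^\top y)u$, so

$$\mathbb E\|p\|_X^2=y^\top Xy-2y^\top X\,\mathbb E[uu^\top]\,y+\mathbb E\left[(u^\top y)^2u^\top Xu\right].\tag{4}$$

*(a)* Here $u$ is uniform on the sphere. Thus $\mathbb E\,uu^\top=I/d$, and the last term of (4) is the standard fourth moment $(\operatorname{tr}X+2y^\top Xy)/(d(d+2))$. So (2) holds with

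$$m=1-\frac1d,\qquad \alpha=\frac{d^2-2}{d(d+2)},\qquad \beta=\frac1{d+2}.$$

These satisfy $\alpha+\beta=m$ and $\alpha-m^2=\frac{d-2}{d^2(d+2)}\ge0$. Lemma 1 gives

$$\kappa(W_t)-1\le\left(1-\tfrac1{d+2}\right)\big(\kappa(W_{t+1})-1\big),$$

and iterating from $\kappa(W_T)=\kappa(A)^2$ proves (a).

*(b)* The same moments now need an estimate. Let $\epsilon=4K\delta\le1/40$, $h=(y^\top z)^2$, and $0\preceq X\preceq I$. Then $d\,(u^\top y)^2u^\top Xu=hq_X/q_I^2$. Since $0\le q_X\le q_I$ and $h\le dq_I$,

$$\left|\frac{hq_X}{q_I^2}-hq_X\right|\le\frac{h\,|1-q_I^2|}{q_I}\le 3h\,|q_I-1|+d\,\mathbf 1\!\left[q_I<\tfrac12\right].$$

Take expectations, and use $\mathbb Eh=1$, $\mathbb Eh^2\le K^2$ and Cauchy–Schwarz:

$$\left|d\,\mathbb E\left[(u^\top y)^2u^\top Xu\right]-\overline X\right|\le\mathbb E\,h|q_X-\overline X|+3\,\mathbb E\,h|q_I-1|+d\Pr\!\left[q_I<\tfrac12\right]\le\epsilon .$$

The case $X=I$ says that $\|\mathbb E\,uu^\top-I/d\|\le\epsilon/d$. Substituting both estimates in (4), with $X$ scaled to norm 1, gives (2) with

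$$m=1-\frac{1+\epsilon}d,\qquad \alpha=1-\frac{2-3\epsilon}d,\qquad\beta=\frac1d .$$

Since $d\ge4$ and $\epsilon\le1/40$, we have $4/m\le5.4$, and

$$\frac{(\alpha+\beta)^2}{m^2}=\left(1+\frac{4\epsilon}{dm}\right)^2\le1+\frac{11\epsilon}d,\qquad \frac{\alpha\beta}{m^2}\ge\frac{1-2/d}{d\,(1-1/d)^2}\ge\frac8{9d}.$$

As $8/9-11\epsilon\ge1/2$, Lemma 1 gives

$$\kappa(W_t)-1\le\left(1-\tfrac1{2d}\right)\big(\kappa(W_{t+1})-1\big)+\frac{11\epsilon}d .$$

On iterating, the additive terms sum to at most $22\epsilon=88K\delta$. □

*Proof of Lemma 1.* Fix a unit vector $y$, and let $r$ minimize $\|\cdot\|_W$ on the line $y+\mathbf Rz$. The point $p$ lies on this line and is perpendicular to it. Hence

$$\|r\|_W\le\|p\|_W,\qquad \|p\|^2=p^\top r\le\|p\|_{W^{-1}}\|r\|_W .$$

Now $\|y\|_{W'}^2=\mathbb E\|r\|_W^2$. The first inequality gives $\|y\|_{W'}^2\le\mathbb E\|p\|_W^2$. The second, with Cauchy–Schwarz, gives $m^2\le\mathbb E\|p\|_{W^{-1}}^2\cdot\|y\|_{W'}^2$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $W$, and let $\kappa=\Lambda/\lambda$. By (2),

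$$\frac{m^2}{\alpha/\lambda+\beta\,\overline{W^{-1}}}\;\le\;\|y\|_{W'}^2\;\le\;\alpha\Lambda+\beta\,\overline W .$$

So $W'\succ0$. Divide the upper bound by the lower one, and use $\overline W\cdot\overline{W^{-1}}\le\kappa$:

$$m^2\kappa(W')\le(\alpha^2+\beta^2)\,\kappa+\alpha\beta\left(\overline W/\lambda+\Lambda\,\overline{W^{-1}}\right).$$

The last bracket averages $w/\lambda+\Lambda/w$ over the eigenvalues $w$ of $W$. This function is convex and equals $\kappa+1$ at both ends of $[\lambda,\Lambda]$. So the bracket is at most $\kappa+1$, which is the stated bound. □

## 4 Which Sub-Gaussian Vectors Does the Claim Cover?

**Independent coordinates are enough.** Suppose the coordinates of $z$ are independent and centered, with $\mathbb Ez_i^4\le\mu$ for some $\mu\ge3$. This includes independent sub-gaussian coordinates. The terms of

$$z^\top Xz-\operatorname{tr}X=\sum_iX_{ii}(z_i^2-1)+2\sum_{i<j}X_{ij}z_iz_j$$

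are uncorrelated, so $\operatorname{Var}(z^\top Xz)\le(\mu-1)\operatorname{tr}X^2$. Taking $X=yy^\top$ gives $K^2\le\mu$. Taking $0\preceq X\preceq I$ gives $\operatorname{Var}q_X\le\mu/d$.

For $s\ge0$, we also have $\mathbb Ee^{-sz_i^2}\le1-s+\mu s^2/2$. Chernoff's bound at $s=1/(2\mu)$ then gives $\Pr[q_I<1/2]\le e^{-d/(8\mu)}$. Therefore

$$K\delta\le\frac{\mu}{\sqrt d}+\sqrt\mu\,d\,e^{-d/(8\mu)} .$$

Case (b) applies once $d$ exceeds a threshold depending only on $\mu$, and its extra error is $O_\mu(d^{-1/2})$.

**Sub-gaussian tails alone are not enough.** Let $d$ be even, and split the coordinates into two halves. Draw $a$ from an equal mixture of

$$N\big(0,\operatorname{diag}(I,4I)\big)\qquad\text{and}\qquad N\big(0,\,4\operatorname{diag}(4I,I)\big).$$

This vector has a density, is sub-gaussian with an absolute constant, and has $A=\operatorname{diag}(\frac{17}2I,\,4I)$. The law of its direction $u=a/\|a\|$ is invariant under orthogonal maps of either half and under swapping the halves. So $\mathbb E\,uu^\top=I/d$.

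Apply Lemma 1 without whitening: recurrence (3) holds with $z=a$, $y=x-x^*$ and $W_T=A$. For unit $y$, we have $\mathbb E\|p\|^2=m=1-1/d$.

For $v\ne0$, the equation $v^\top p=0$ reads $(v^\top y)\|z\|^2=(v^\top z)(y^\top z)$. The right side is a nonzero polynomial in $z$ with a nonzero root, while the left side is zero or definite. The two polynomials differ, so the equation has probability zero. Thus $\mathbb E\|p\|_Z^2>0$ for every nonzero $Z\succeq0$.

By compactness, some $\beta\in(0,m)$ satisfies $\mathbb E\|p\|_Z^2\ge\beta\overline Z$ for all unit $y$ and all $Z\succeq0$. Taking $Z=\|X\|I-X$ gives (2) with $\alpha=m-\beta$.

The lemma now shows that $\kappa(W_1)\to1$ as $T\to\infty$. The optimal cost becomes proportional to $\|x-x^*\|^2$. Its ratio to $\|x-x^*\|_{A^{-1}}^2$ therefore differs between the two halves by a factor tending to $17/8$, however large $d$ is.

**Discrete distributions lose only a null set of starting points.** Drop the assumption that $\Pr[a^\top v=0]=0$, and read the minimum in (1) as an infimum. Set $u=0$ when $z=0$, and keep the convention $0/0=0$. The analysis of recurrence (3) is unchanged. Call the quadratics it defines $Q_t$.

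Say that $x$ is *regular* if the event $E_x=\{a\ne0,\ a^\top(x-x^*)=0\}$ has probability zero. By Fubini's theorem, almost every $x$ is regular. If $x'$ and $x''$ are distinct points on a line through a regular $x$, then $E_{x'}\cap E_{x''}\subseteq E_x$. These events are thus disjoint up to null sets, so at most countably many points of the line are irregular.

Induction now gives $\mathcal L_t\ge Q_t$ everywhere, with equality at regular points. The inequality holds because a vanishing gradient only removes options. Equality holds because, from a regular point, the whole line $x+\mathbf Ra$ is almost surely available, and regular points are dense in it. So the conclusions of Claim 1 hold at every regular point.

The exceptional set cannot be removed. Let $a$ be uniform on $\{\pm1\}\times\{\pm2\}$ and let $x-x^*=(2,1)$. The sample $a=(1,-2)$ has zero gradient, although $a^\top A(x-x^*)\ne0$. So $\mathcal L_{T-1}$ exceeds $Q_{T-1}$ at this point and agrees with it almost everywhere, which means that it is not quadratic.
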